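# Editing by Example with Independent Gaps

Claude

*Autonomous unpublished manuscript*

A gap program parses a string by searching for a sequence of constants, and then builds an output from new constants and the pieces it skipped over. Nix showed that gap programs can be identified in the limit from examples, but gave no bound on the number of examples needed. This paper gives such a bound when the gaps are filled independently, from unknown and otherwise arbitrary distributions on strings of bounded length. Under this assumption, every gap pattern can be learned from matching inputs alone, in time polynomial in all parameters, including the number of gaps. The whole transformation can be learned in polynomial time from input/output examples if each copied gap is either *varied* (its values are not nearly always prefixes of one string) or *separated* (its values, followed by the next output constant, form a prefix code). If $c$ gaps are neither, the time is polynomial for each fixed $c$. The synthesized program may decline a small fraction of its inputs, but with high probability it is wrong on no string at all. Extending the result from independent gaps to Markov chains is cryptographically hard.

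Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems—*pattern matching*; I.2.2 [**Artificial Intelligence**]: Automatic Programming—*program synthesis*; I.2.6 [**Artificial Intelligence**]: Learning—*induction*

General Terms: Algorithms, Languages, Theory

Additional Key Words and Phrases: Gap programs, positive data, prefix codes, product distributions, reliable learning

## 1. INTRODUCTION

Suppose that the user of a text editor has a staff directory with entries like these:

```
Okafor, Ada; room 214; mornings; ext 5521.
Lee, Bo; annex; ext 90.
Marchetti, Rosa; on leave; ext 4417.
```

The user wants a telephone list, and rewrites some entries by hand:

```
Ada Okafor (5521)
Bo Lee (90)
```

An editing by example (EBE) system should be able to finish the job. In the notation of Nix [10], the transformation is the *gap program*

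*-1-* `,␣` *-2-* `;` *-3-* `ext␣` *-4-* `.` ⇒ *-2-* `␣` *-1-* `␣(` *-4-* `)`

Each numbered gap on the left matches the text up to the first occurrence of the next constant. The right side says how to assemble the output.

The examples do not show where the gaps are. The constants are made of the same letters as the text around them, a deleted gap such as *-3-* leaves no trace in the output, and a copied gap may also appear in the output by accident. The number of ways to parse a set of examples can grow exponentially with the number of gaps.

Nix proved that it is NP-complete to decide whether any gap program agrees with three given input/output pairs. He also gave a heuristic that converges in the limit. In Section 5 of his paper he asked for an assurance that convergence comes soon enough to be useful, observed that this depends on the data supplied, and turned to experiments on random data.

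This paper supplies an assurance for random data. We assume that the gaps are filled independently and that the strings have length at most $n$. The text within one gap may have any structure whatever, and the system is told nothing about it. With no further assumption, the pattern can be learned in polynomial time from inputs alone (Theorem 3). The whole program can be learned in polynomial time if every copied gap is varied or separated, in the sense of Section 3.2. With $c$ exceptional gaps, the time is polynomial in $n^{c+1}$ (Theorem 1).

The method rests on one observation. At a true boundary of the pattern, the length of the text still to come is independent of everything already read. If two proposed boundaries occur in one order in some inputs and in another order in others, then at least one of them lacks this property, and a covariance test rejects it. The boundaries that pass the test therefore form a single chain, which cannot be longer than the input.

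## 2. A DEPENDABLE EBE SYSTEM

We ask three things of an EBE system. It should work from positive examples, without traces or queries. Its running time should be polynomial in the size of the target program. And it should not damage the user's text: the program it synthesizes may leave an unusual entry alone, but it should never rewrite one incorrectly. The last requirement is the reliable form, due to Rivest and Sloan [11], of Valiant's model of probably approximately correct (PAC) learning [13].

Practical systems, from Nix's to those of Lau et al. [9] and Gulwani [6], intersect compact representations of the programs that agree with each example. This works well in practice, although the intersection can grow exponentially with the number of examples. Our last step borrows from them the idea of retaining many consistent explanations at once.

The assumption of independent substitutions comes from Kearns and Pitt [8], whose work is the closest to ours. They learn pattern languages under arbitrary product distributions, using negative as well as positive examples, in polynomial time for each *fixed* number of variables. The average-case bounds of Rossmanith and Zeugmann [12] are likewise exponential in the number of variables.

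Polynomial dependence on that number has been obtained for special distributions. Case et al. [3] treat regular patterns whose constants have a common known length, with a bound exponential in that length. Angluin et al. [1] learn shuffle ideals, whose constants are single letters, under the uniform distribution. Chen [4] extends this to identically distributed and Markov letters. Like the shuffle ideal algorithms, ours works from left to right.

These papers concern languages in which a variable may match any string, so our results do not subsume theirs. Nix's rule that a gap ends at the *first* occurrence of the next constant is what allows us to treat arbitrary distributions, arbitrary constants, and any number of gaps together.

Two of our supporting steps have familiar ancestors. Section 4.2 exchanges prefixes between examples, in the spirit of learning by substitutability [5]. Section 4.3 is a simple form of outlier removal [2], arranged to preserve independence. The only outside result needed for our algorithms is Hoeffding's inequality [7].

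## 3. WHAT SORT OF EXAMPLES?

Positions in a string are numbered from 0, and $x[p,q)$ is the substring of $x$ at positions $p,\ldots,q-1$. Two strings are *comparable* if one is a prefix of the other. A *prefix code* is a set of pairwise incomparable strings.

### 3.1 Gap Programs

For a nonempty string $s$, let $C_s$ be the set of strings in which the leftmost occurrence of $s$ is a suffix. This set is a prefix code.

A *gap pattern* is an expression $G=s_0g_1s_1\cdots g_ks_k$. The $g_i$ are distinct gap symbols, and the $s_i$ are nonempty strings over an alphabet $\Sigma$, except that $s_0$ may be empty if $k>0$. A string $\alpha_i$ is a *legal substitute* for $g_i$ if $\alpha_is_i\in C_{s_i}$. The language $L(G)$ consists of the strings $s_0\alpha_1s_1\cdots\alpha_ks_k$ with legal substitutes. Each such string determines its substitutes.

A *replacement expression* $R$ is a string of letters and gap symbols. A gap is *copied* if it occurs in $R$, which it may do any number of times. The *gap program* $P=(G\Rightarrow R)$ maps $x\in L(G)$ to the string $P(x)$ obtained by putting the substitutes of $x$ in place of the gap symbols of $R$.

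The *segments* of $x$ are $s_0$, if it is nonempty, and the strings $\alpha_is_i$. We number them $\beta_1,\ldots,\beta_m$. Thus $L(G)$ is a product $B_1\cdots B_m$ of prefix codes, each of the form $\{s\}$ or $C_s$.

### 3.2 Independent Substitutes

A *random input* is formed by drawing each $\alpha_i$ independently from an unknown distribution on the legal substitutes for $g_i$. The system is given a number $n\ge2$ that bounds $|\Sigma|$, $|R|$, and the length of every input and output of positive probability. It is also given an accuracy $\varepsilon$ and a confidence parameter $\delta$, both in $(0,1/2]$.

Our bound for the replacement expression depends on two properties of a copied gap.

(1) The gap is *varied* if, for every string $v$, its substitute is a prefix of $v$ with probability at most $1-\varepsilon$. For example, it is enough that two different first letters each have probability at least $\varepsilon$.

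(2) The gap is *separated* if the following holds at each of its occurrences in $R$. Let $T$ be the constant string, possibly empty, between that occurrence and the next gap symbol or the end of $R$. Then the strings $\alpha T$, for substitutes $\alpha$ of positive probability, form a prefix code. This holds if the substitutes have a fixed length, or if each such $T$ begins with a letter that they do not contain.

A gap that is neither varied nor separated is typified by a run of blanks that is copied directly in front of more blanks.

Consider the substrings of $R$ that contain no varied gap. The *slack* of $R$ is the largest number of distinct unseparated gaps in any one of them. It is at most the number of copied gaps that are neither varied nor separated.

THEOREM 1. *Let $P=(G\Rightarrow R)$ be a gap program with independent substitutes, size bound $n$, and slack at most $c$. There is one algorithm that, given $n,c,\varepsilon,\delta$ and random pairs $(x,P(x))$, runs in time polynomial in $n^{c+1}$, $1/\varepsilon$, and $1/\delta$. With probability at least $1-\delta$, it returns a program $H$ such that:*

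(1) *for every string $x$, either $H$ declines $x$, or $x\in L(G)$ and $H(x)=P(x)$;*

(2) *$H$ declines a random input with probability at most $\varepsilon$.*

*The running time of $H$ is polynomial in the same quantities and the length of its input.*

Property (1) covers all strings, including those of probability zero. The program $H$ need not itself be a gap program. Sections 4 through 6 prove the theorem.

Throughout, to *estimate* a probability or covariance is to compute it from fresh examples. The quantities involved are bounded by a polynomial in $n$, and we condition only on testable events of probability at least $1/2$. By Hoeffding's inequality, polynomially many examples make all the estimates accurate to the stated tolerances, except with a probability that we charge to $\delta$. We assume below that they are accurate.

## 4. SYNTHESIZING THE PATTERN FROM UNMATCHED INPUTS

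This section uses no outputs. It finds a short list of boundaries that includes all the true ones, and then prepares that list for use with the replacement expression.

### 4.1 Finding the Cuts

A *cut* is a function $\sigma$ from strings to $\{0,1,\ldots\}\cup\{\infty\}$ with the following property. If $\sigma(x)=t$ is finite, then $t\le|x|$, and $\sigma(x')=t$ for every $x'$ that begins with $x[0,t)$. Consequently, for any $t\le|x|$, the prefix $x[0,t)$ determines whether $\sigma(x)$ is less than, equal to, or greater than $t$.

If $B$ is a prefix code, the cut $\sigma B$ advances from $\sigma$ over a word of $B$. Its value is $\infty$ if $\sigma(x)=\infty$ or if no such word follows. The *target cuts* are $\tau_0=0$ and $\tau_i=\tau_{i-1}B_i$.

A cut $\sigma$ *restricts* $\tau$ if $\sigma(x)\in\{\tau(x),\infty\}$ for every string $x$. A *chain* is a sequence of cuts $\sigma_0=0,\sigma_1,\ldots,\sigma_K$ in which $\sigma_{b-1}(x)<\sigma_b(x)$ whenever $\sigma_b(x)$ is finite.

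The construction uses nothing about gaps except that segments come from prefix codes, so we state it in that generality.

THEOREM 2. *Let $\mathcal B$ be a given list of prefix codes of nonempty strings, with polynomial-time membership tests. Let $x=\beta_1\cdots\beta_m$ have length at most $n$, where the $\beta_i$ are drawn independently from arbitrary distributions on unknown codes $B_i\in\mathcal B$. Let $0<\eta\le1/2$. From samples of $x$, in time polynomial in $n$, $|\mathcal B|$, $1/\eta$, and $\log(1/\delta)$, one can find a chain $\sigma_0,\ldots,\sigma_K$ of polynomial-time cuts such that, with probability at least $1-\delta$:*

(1) *$K\le n$, every $\tau_i$ is restricted by a cut of the chain, and $\sigma_K$ restricts $\tau_m$;*

(2) $\Pr[\sigma_K(x)=\infty]\le\eta$.

PROOF. Put $M=(n+1)|\mathcal B|$ and $\theta=\eta/(5(n+1)M^2)$. Suppose that $\sigma_0,\ldots,\sigma_b$ have been found, with $b\le n$. While constructing $\sigma_{b+1}$, we condition all probabilities on the event $\Omega$ that $\sigma_b(x)$ is finite.

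The *candidates* are the cuts $\sigma_aB$ with $a\le b$ and $B\in\mathcal B$. There are at most $M$ of them. For a candidate $\rho$, write
$$\bar\rho(x)=\min(\rho(x),|x|+1),\qquad u_\rho(x)=|x|-\bar\rho(x).$$
The candidate *passes* if estimates with tolerance $\theta$ satisfy
$$\Pr[\sigma_b<\rho<\infty]\ge1-\theta$$
and, for every candidate $\rho'$,
$$\bigl|\operatorname{Cov}\bigl(u_\rho,\ \operatorname{sgn}(\bar\rho'-\bar\rho)\bigr)\bigr|\le\theta .$$
The exact values then satisfy the same inequalities with $2\theta$ in place of $\theta$. If no candidate passes, we stop.

(1) *Passing candidates have a fixed order.* Let $\rho$ and $\rho'$ pass, and put $\Delta=\bar\rho'-\bar\rho=u_\rho-u_{\rho'}$. Their two tests give $\operatorname{Cov}(\Delta,\operatorname{sgn}\Delta)\le4\theta$. On the other hand, $\Delta$ is an integer, so for independent copies $\Delta_1,\Delta_2$,
$$\operatorname{Cov}(\Delta,\operatorname{sgn}\Delta)=\tfrac12\mathbb E\bigl[(\Delta_1-\Delta_2)(\operatorname{sgn}\Delta_1-\operatorname{sgn}\Delta_2)\bigr]\ge\tfrac12\Pr[\operatorname{sgn}\Delta_1\ne\operatorname{sgn}\Delta_2].$$
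Thus two independent inputs order the pair differently with probability at most $8\theta$.

Let $S(x)$ be the set of passing candidates that minimize $\bar\rho(x)$. By a union bound over pairs, two independent inputs give different sets with probability at most $4M^2\theta$. Some one set $S$ therefore has probability at least $1-4M^2\theta$, and we find it by sampling.

(2) *The next cut.* Define $\sigma_{b+1}(x)=t$, for finite $t$, if

- $\sigma_b(x)<t$,
- $\rho(x)=t$ for every $\rho\in S$, and
- $\rho(x)>t$ for every other passing candidate.

If there is no such $t$, let $\sigma_{b+1}(x)=\infty$. The three conditions depend only on $x[0,t)$, so this is a cut, and it extends the chain. It is finite whenever $S(x)=S$ and a fixed member $\rho$ of $S$ satisfies $\sigma_b<\rho<\infty$. Hence
$$\Pr[\sigma_{b+1}=\infty\mid\Omega]\le4M^2\theta+2\theta\le5M^2\theta .$$

Over at most $n+1$ steps, these losses total at most $\eta$. In particular, each new cut is finite on some input of length at most $n$. Since $\sigma_b\ge b$, the construction stops with $K\le n$. Evaluating the cuts in order takes polynomial time.

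(3) *No target cut is skipped.* We maintain an index $i$ such that $\tau_0,\ldots,\tau_i$ are restricted by cuts of the chain, and one of the following holds:

- $i<m$, and $\sigma_b<\tau_{i+1}$ on every input in $\Omega$; or
- $i=m$, and $\sigma_b$ restricts $\tau_m$.

Initially $i=0$. Suppose that $i<m$. Let $\sigma_a$ restrict $\tau_i$, and consider the candidate $\rho=\sigma_aB_{i+1}$. It restricts $\tau_{i+1}$ and equals it on every input in $\Omega$, so it passes the first test.

The event $\Omega$ and each of the signs $\operatorname{sgn}(\bar\rho'-\tau_{i+1})$ are determined by $\beta_1,\ldots,\beta_{i+1}$. On $\Omega$, the quantity $u_\rho$ is the total length of the later segments. Every covariance in the second test is therefore exactly zero, and $\rho$ passes.

If $\rho\in S$, then $\sigma_{b+1}$ restricts $\tau_{i+1}$, and we increase $i$. The invariant holds because segments are nonempty. If $\rho\notin S$, then $\sigma_{b+1}<\tau_{i+1}$ on every input where it is finite, and we keep $i$.

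When $i=m$, we have $\sigma_b(x)=|x|$ on $\Omega$, and no candidate passes the first test. Thus the construction stops exactly when $i=m$. □

When passing candidates disagree, the new cut gives up instead of choosing among them. It does so on the basis of text already read, which leaves the distribution of the later segments unchanged. This is why the losses add from step to step and do not compound.

For a gap pattern, take $\mathcal B$ to consist of $\{s\}$ and $C_s$ for every nonempty substring $s$ of the first example. This list has $O(n^2)$ members and includes every $B_i$. Accepting a string $x$ when $\sigma_K(x)=|x|$ gives:

THEOREM 3. *Let $G$ be any gap pattern with independent substitutes and inputs of length at most $n$. From random inputs alone, in time polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$, one can construct a recognizer that, with probability at least $1-\delta$, accepts only strings of $L(G)$ and accepts a random input with probability at least $1-\varepsilon$.*

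Theorem 2 applies equally to other forward motions of a cursor, such as moving a fixed distance, advancing to the end of the earliest match of a listed regular expression, or skipping a balanced pair of parentheses.

### 4.2 Discarding Cuts That Depend on Earlier Segments

Call a cut of the chain *true* if it restricts a target cut. The chain may also contain cuts that lie inside segments, and we cannot tell which these are. We can, however, arrange that the place of each cut within its segment depends on that segment alone.

LEMMA 4. *In time polynomial in $n$, $1/\eta$, and $\log(1/\delta)$, one can discard some cuts of the chain, none of them true, so that the following holds with probability at least $1-\delta$. For each remaining cut $\sigma_b$ inside segment $i$, there is a function $f_b$ with $0\le f_b(\beta)\le|\beta|$. Except on a set of inputs of probability at most $23n^2\eta$, all the cuts are finite, and all these remaining cuts satisfy*
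$$\sigma_b(x)=\tau_{i-1}(x)+f_b(\beta_i).$$

PROOF. Fix $a<b$, and draw independent inputs $x$ and $x'$. Let $u(x)=|x|-\sigma_b(x)$ if $\sigma_b(x)$ is finite, and $u(x)=0$ otherwise. If $\sigma_b(x)$ and $\sigma_a(x')$ are finite, form the splice
$$x''=x'[0,\sigma_a(x'))\;x[\sigma_a(x),|x|),$$
and put
$$\phi=\operatorname{sgn}\bigl((\sigma_b(x'')-\sigma_a(x'))-(\sigma_b(x)-\sigma_a(x))\bigr),$$
where $\operatorname{sgn}\infty=1$. Otherwise put $\phi=0$. Estimate $\operatorname{Cov}(u(x),\phi)$ with tolerance $n\eta$. Discard $\sigma_b$ if, for some $a$, the estimate exceeds $3n\eta$ in absolute value.

Suppose that $\sigma_b$ restricts $\tau_i$. Then $\phi$ is determined by $x'$ and the first $i$ segments of $x$, so it is independent of $|x|-\tau_i(x)$. The latter equals $u(x)$ except with probability $\eta$. The covariance is thus at most $2n\eta$ in absolute value, and $\sigma_b$ is kept.

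Now let $\sigma_b$ be a remaining cut inside segment $i$, and let $\sigma_a$ restrict $\tau_{i-1}$. The covariance for this pair is at most $4n\eta$. Let $\tilde x$ consist of the first $i-1$ segments of $x'$ followed by the remaining segments of $x$. Both $x$ and $\tilde x$ are random inputs, and their joint distribution is symmetric.

Put $\phi^*=\operatorname{sgn}(u(x)-u(\tilde x))$. If $\sigma_K$ is finite on $x$, $x'$, and $\tilde x$, then $x''=\tilde x$ and $\phi=\phi^*$. This fails with probability at most $3\eta$, so replacing $\phi$ by $\phi^*$ changes the covariance by at most $6n\eta$. By symmetry $\mathbb E\phi^*=0$, and
$$10n\eta\ge\operatorname{Cov}(u(x),\phi^*)=\tfrac12\mathbb E|u(x)-u(\tilde x)|\ge\tfrac12\Pr[u(x)\ne u(\tilde x)].$$

It follows that, with probability at least $1-22n\eta$, the cut $\sigma_K$ is finite on $x$ and $\tilde x$, and $\sigma_b-\tau_{i-1}$ has the same value on both. Fix an $x'$ for which this bound holds over the choice of $x$, and let $\pi$ be its first $i-1$ segments. Define $f_b(\beta)=\sigma_b(\pi\beta)-|\pi|$ if this is finite and nonnegative, and $f_b(\beta)=0$ otherwise. On the event just described, $\sigma_b(\tilde x)$ lies inside segment $i$, so it equals $\sigma_b(\pi\beta_i)$. The required identity follows. A union bound over the cuts finishes the proof. □

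Discarded cuts are still evaluated in order to compute later ones, but they play no other part.

The *ideal cuts* are the $\tau_i$ together with the functions $\tau_{i-1}+f_b(\beta_i)$, sorted within each segment. They agree with the computed cuts except with probability $23n^2\eta$. Until Section 6, we analyze the algorithm as though it used the ideal cuts. The number of examples it draws from here on does not depend on $\eta$, so we will be able to make $\eta$ too small for the difference to be noticed.

### 4.3 Removing Rare Variations in Length

The stretch of input between two consecutive remaining cuts is a *cell*. There are at most $n$ cells, and the length of each is a function of one segment. We will describe positions in the output by linear forms in these lengths. Two forms that differ only very rarely cannot be told apart, so we first eliminate that possibility.

Put $\mu=\varepsilon/(24n)$. We keep a list of conditions, initially empty, each of which prescribes the length of a cell. Let $F$ be the event that they all hold. Since each condition concerns one segment, *the segments remain independent given $F$*. Apply the following steps until neither is possible, always estimating conditionally on the current $F$.

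(1) *Freezing.* Suppose that the length of an unfrozen cell takes one value with estimated probability at least $1-2\mu$, the tolerance being $\mu$. Add the condition that it take this value, and call the cell frozen.

(2) *Merging.* Suppose that the lengths of two unfrozen cells have an estimated covariance exceeding $\mu/(8n)$ in absolute value, the tolerance being $\mu/(8n)$. Discard all cuts between them, making one new unfrozen cell. Earlier conditions stay in force.

Cells with nonzero covariance belong to the same segment, so no true cut is discarded. Fewer than $2n$ cells ever exist, and each freezing loses probability at most $3\mu$. Hence $\Pr[F]\ge1-\varepsilon/4$. From here through Section 5, all probabilities are conditional on the final $F$.

Let $d_1,d_2,\ldots$ be the lengths of the unfrozen cells. A *form* is an expression $\lambda=\lambda_0+\sum_{b\ge1}\lambda_bd_b$ with integer coefficients. It is *small* if $|\lambda_0|\le n^2$ and $0\le\lambda_b\le n$ for $b\ge1$. Small forms take values in $[-n^2,2n^2]$, and there are $2^{O(n\log n)}$ of them.

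Replacing frozen lengths by their prescribed values expresses the length of each substitute as a small form. The same is true of the length of the output produced by any prefix of $R$. Its coefficients count copies, and its constant term is bounded because its value lies in $[0,n]$.

LEMMA 5. *Two distinct small forms take different values with probability at least $\nu=\mu/(36n^4)$.*

PROOF. No $d_b$ takes a single value with probability more than $1-\mu$. Two independent copies of $d_b$ thus differ with probability at least $\mu$, and $\operatorname{Var}d_b\ge\mu/2$. Distinct lengths have covariance at most $\mu/(4n)$ in absolute value.

Let $\Delta$ be the difference of the two forms. If only its constant term is nonzero, there is nothing to prove. Otherwise,
$$\operatorname{Var}\Delta\ge\frac\mu2\sum_{b\ge1}\Delta_b^2-\frac{\mu}{4n}\Bigl(\sum_{b\ge1}|\Delta_b|\Bigr)^2\ge\frac\mu4 .$$
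Since $|\Delta|\le3n^2$, we have $9n^4\Pr[\Delta\ne0]\ge\mathbb E\Delta^2\ge\mu/4$. □

## 5. SYNTHESIZING THE REPLACEMENT FROM I/O EXAMPLES

A *view* is a function $y(x)=x[\sigma_a(x),\sigma_b(x)-h)$, where $\sigma_a$ and $\sigma_b$ are remaining cuts, $a<b$, and $0\le h\le n$. It is undefined if the indicated length is negative. The *cells of $y$* are those between $\sigma_a$ and $\sigma_b$, and $|y|$ denotes the form $\sigma_b-\sigma_a-h$. There are at most $(n+1)^3$ views. Each gap is a view whose cells are exactly those of its segment.

Trying all concatenations of views would take exponential time. Instead we keep one proposed position for the first copy of each view, one for the second copy, and so on. For views that are not gaps, these proposals may be meaningless, but they occupy only polynomial space. We must show that the proposals for enough of the real gaps are exactly right.

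### 5.1 Anchors

Put $\gamma=\nu/(n+1)$. A copied gap is an *anchor* if it is of one of two types.

- *Type I.* Every set of pairwise comparable substitutes has probability at most $1-\gamma$.
- *Type II.* There are substitutes $v$ and $v'$, each of probability at least $\gamma$, such that $v$ is a proper prefix of $v'$, but $vT$ is not a prefix of $v'T$ for any constant $T$ that follows an occurrence of the gap in $R$.

LEMMA 6. *Every varied gap is an anchor. So is every separated gap whose length is a nonconstant form.*

PROOF. A set of pairwise comparable substitutes consists of prefixes of its longest member. Before conditioning on $F$, a varied gap falls outside such a set with probability at least $\varepsilon$. Afterwards the probability is at least $3\varepsilon/4\ge\gamma$, so the gap is of type I.

Now take a separated gap of nonconstant length that is not of type I. Some set of at most $n+1$ pairwise comparable substitutes has probability more than $1-\gamma$. Its likeliest member has probability at least $(1-\gamma)/(n+1)\ge\gamma$. By Lemma 5, applied to the length of the gap and a constant, that member has probability at most $1-\nu$. Another member therefore has probability at least $(\nu-\gamma)/n=\gamma$. Since the gap is separated, these two substitutes show that it is of type II. □

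Consequently, a substring of $R$ that contains no anchor contains at most $c$ distinct gaps whose lengths are nonconstant forms.

### 5.2 Locating the Next Copy

Draw a sample of $N$ pairs $(x,w)$, with $w=P(x)$ and $x$ satisfying $F$. A *probe* is a test that a form may pass or fail on this sample. There are two types.

- A type I probe is a view $y$. A form $\lambda$ *fits* it if, in every sample pair, $y(x)$ occurs in $w$ at position $\lambda(x)$.
- A type II probe is a triple $(y,v,v')$, where $v$ and $v'$ are values of the view $y$ in the sample and $v$ is a proper prefix of $v'$. A form $\lambda$ *fits* it if there are distinct letters $\zeta,\zeta'$ such that the letter of $w$ at position $\lambda(x)+|v|$ is $\zeta$ in every sample pair with $y(x)=v$, and is $\zeta'$ in every sample pair with $y(x)=v'$.

Let $r$ be a form. A small form $\lambda$ is *admissible after $r$* for a probe with view $y$ if

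(a) $\lambda-r$ has coefficient zero on every unfrozen cell of $y$;

(b) $\lambda\ge r$ on every sample input; and

(c) $\lambda$ fits the probe.

For the analysis, fix for each anchor $y$ a probe that witnesses its type. Let $p_t$ be the form giving the position at which the $t$th copy of $y$ begins in the output, and let $T$ be the constant after this copy. For type I, put $e_t=0$. For type II, let $|v|+e_t$ be the first position at which $vT$ and $v'T$ differ, so that $0\le e_t<|T|$. Define
$$q_t=p_t+e_t,\qquad r_t=q_t+|y|,\qquad r_0=0 .$$
The form $q_t$ is small. The position $r_t$ lies $e_t$ letters past the end of the $t$th copy, and no later than the start of the next gap occurrence.

Put $\kappa=\gamma\nu/(16n^2)$. Call the sample *good* if it has the following properties.

- It contains the values $v,v'$ of each chosen type II probe.
- The sample mean of every small form is within $\nu/5$ of its expectation.
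- Whenever a small form is admissible after $r_{t-1}$ for a chosen probe, each of the requirements (b) and (c) fails on a fresh pair with probability at most $\kappa$. For type II, this refers to the same letters $\zeta,\zeta'$.

There are $2^{O(n\log n)}$ choices of anchor, copy, small form, and letters. By Hoeffding's inequality and a union bound, an $N$ polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$ makes the sample good with the required confidence.

LEMMA 7. *On a good sample, for the chosen probe of any anchor, $q_t$ is admissible after $r_{t-1}$. Every other admissible form has a strictly larger sample mean.*

PROOF. From position $r_{t-1}$, the output reads $Z\alpha T\cdots$. Here $\alpha$ is the substitute for $y$, and the string $Z$ depends only on the other segments. Thus $q_t-r_{t-1}=|Z|+e_t$. Both $q_t$ and $r_{t-1}$ have coefficient $t-1$ on the unfrozen cells of $y$. So $q_t$ satisfies (a) and (b), and it satisfies (c) by the choice of $e_t$.

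Let $\lambda\ne q_t$ be admissible. By (a), the offset $o=\lambda-r_{t-1}$ also depends only on the other segments. Fix these segments, and suppose that they make
$$0\le o<|Z|+e_t. \tag{$*$}$$
By independence, $\alpha$ still has its usual distribution. We claim that requirement (c) then fails with probability at least $\gamma$.

For type I, suppose that it holds for two incomparable substitutes $\alpha,\alpha'$, which first differ at position $j$. The two outputs then have different letters at offset $o+j$ from $r_{t-1}$. But $o+j<|Z|+j$, and $Z\alpha$ and $Z\alpha'$ agree on their first $|Z|+j$ letters. This is a contradiction. The substitutes for which (c) holds are therefore pairwise comparable, and have probability at most $1-\gamma$.

For type II, the strings $ZvT$ and $Zv'T$ agree on their first $|Z|+|v|+e_t$ letters, and so they agree at position $o+|v|$. Requirement (c) thus fails for $v$ or for $v'$. This proves the claim.

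Since the sample is good, $(*)$ has probability at most $\kappa/\gamma$, and $o<0$ has probability at most $\kappa$. Hence $\Pr[\lambda<q_t]\le2\kappa/\gamma$. By Lemma 5, $\Pr[\lambda\ne q_t]\ge\nu$. The difference of the two forms is an integer of absolute value at most $3n^2$, so
$$\mathbb E[\lambda-q_t]\ge\nu-(3n^2+1)\frac{2\kappa}{\gamma}\ge\frac\nu2 .$$
Each of the two sample means is in error by at most $\nu/5$, and the lemma follows. □

The lemma recovers $q_t$ exactly, as a list of coefficients. No error is passed on from one copy to the next.

### 5.3 Locating All the Copies

We keep a table $Q$ with one entry for each probe and each $t\in\{1,\ldots,n\}$. An entry is either empty or a small form. Initially all are empty.

Given $Q$, let $\Lambda(Q)$ be the set of small forms that differ by a constant from
$$q+n_0|y_0|+\cdots+n_c|y_c|,$$
where $q$ is zero or an entry of $Q$, the $y_j$ are views, and $0\le n_j\le n$. There are at most $(n+1)^3(1+N^2)$ probes, so $\Lambda(Q)$ can be listed in time polynomial in $N$ and $n^{c+1}$.

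A *round* computes a new table from the old one. For a probe with view $y$ and an index $t$, let $r=0$ if $t=1$. Otherwise let $r$ be $|y|$ plus the old entry for that probe and $t-1$. The new entry is a form of least sample mean among those in $\Lambda(Q)$ that are admissible after $r$. It is empty if the old entry needed is empty or if no form is admissible.

LEMMA 8. *On a good sample, after $n$ rounds, $\Lambda(Q)$ contains the form for the output length of every prefix of $R$.*

PROOF. List the occurrences of anchors in $R$ from left to right. We show by induction that after round $j$, each of the first $j$ occurrences has its form $q_t$ in the entry for its chosen probe and its index $t$.

Consider one of these occurrences during round $j$. By induction, all earlier anchor occurrences have correct entries in the old table. Between the preceding anchor occurrence and this one, $R$ contains at most $c$ distinct gaps of nonconstant length, each at most $n$ times. Up to a constant, $q_t$ is therefore the sum of the preceding anchor's entry, that anchor's length, and multiples of at most $c$ further lengths. For the first anchor occurrence, the first two terms are absent. In either case $q_t\in\Lambda(Q)$.

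If $t>1$, the previous copy of the same anchor also has a correct entry. The round thus uses $r=r_{t-1}$, and by Lemma 7 it selects $q_t$. This completes the induction.

There are at most $n$ anchor occurrences, so after $n$ rounds all their entries are correct. The same decomposition, starting from the last anchor occurrence in a given prefix of $R$, shows that the output length of that prefix belongs to $\Lambda(Q)$. □

## 6. THE COMPLETE SYNTHESIS PROCEDURE

A *rule* is an assertion of one of three kinds about an input $x$ and its output, where $\lambda$ belongs to the final $\Lambda(Q)$:

- the output has length $\lambda(x)$;
- the output has a specified letter at position $\lambda(x)$;
- the value $y(x)$ of a specified view occurs in the output at position $\lambda(x)$.

Let $W$ be the number of rules. Draw $\lceil(4W/\varepsilon)\ln(5W/\delta)\rceil$ fresh pairs satisfying $F$, and keep the rules that hold for all of them.

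On a string $x$, the program $H$ evaluates the cuts. It declines unless $\sigma_K(x)=|x|$ and the conditions of $F$ hold. It then writes down everything that the kept rules assert. If they agree on one length, and their other assertions are defined, lie within that length, are mutually consistent, and fill every position, then $H$ returns the resulting string. Otherwise it declines. Figure 1 summarizes the procedure.

```
From inputs alone:
  Build a chain of cuts                            (Section 4.1);
  Discard cuts that fail the splicing test         (Section 4.2);
  Freeze and merge cells                           (Section 4.3);
From input/output pairs:
  Run n rounds on the table of copy positions      (Section 5);
  Keep the rules that hold on a fresh sample;
Return the program H that applies all the kept rules.
```

Fig. 1. The synthesis procedure.

PROOF OF THEOREM 1. Consider first the steps from Section 4.3 onward, run with the ideal cuts. Choose sample sizes so that an inaccurate estimate, a sample that is not good, or an excessive wait for inputs satisfying $F$ has total probability at most $\delta/5$. These steps then draw at most $N'$ inputs, for a bound $N'$ that is polynomial in $n^{c+1}$, $1/\varepsilon$, and $1/\delta$, and does not depend on $\eta$. The algorithm stops if it reaches this bound.

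Choose
$$\eta=\frac1{23n^2}\min\Bigl(\frac{\delta}{5N'},\frac\varepsilon4\Bigr),$$
and apply Theorem 2 and Lemma 4 with confidence parameter $\delta/5$ each. Except with a further probability $\delta/5$, the computed and ideal cuts agree on all $N'$ later inputs. The actual run is then identical to the ideal one.

Finally, a rule that fails with probability more than $\varepsilon/(4W)$, given $F$, survives the last sample with probability at most $\delta/(5W)$. Except with probability $\delta/5$, no such rule is kept. These five exceptions total at most $\delta$, and we assume that none occurs. The running times of the procedure and of $H$ are as claimed.

For property (1), let $x$ be any string with $\sigma_K(x)=|x|$ that satisfies the conditions of $F$. Since $\sigma_K$ restricts $\tau_m$, we have $x\in L(G)$. All cuts of the chain are finite on $x$, so the true cuts equal the target cuts. The views for the gaps therefore give the correct substitutes, and the forms for the prefixes of $R$ give the correct positions. This does not require $x$ to have positive probability.

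By Lemma 8, the rules include one that places each symbol of $R$ at its correct position and one that gives the correct total length. These hold on every sample pair, so they are kept. Together they determine $P(x)$. Hence $H$ either returns $P(x)$ or declines.

For property (2), $H$ declines a random input only if the computed cuts differ from the ideal ones, or $F$ fails, or some kept rule is false for $(x,P(x))$. Each of these contributes at most $\varepsilon/4$. □

## 7. DEPENDENT GAPS

It is natural to ask whether each gap could be allowed to depend on the one before it. We show that a known hardness result stands in the way.

The *shuffle ideal* of a string $U$ is the set of strings that contain $U$ as a subsequence. Angluin et al. [1] proved that, under standard cryptographic assumptions, shuffle ideals cannot be PAC learned in polynomial time under arbitrary distributions, whatever the form of the hypothesis.

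THEOREM 9. *Suppose that the conclusion of Theorem 1 held for slack zero whenever the substitutes $\alpha_1,\ldots,\alpha_k$ formed a Markov chain. Then shuffle ideals over every finite alphabet would be PAC learnable in polynomial time.*

PROOF. Let $U=U_1\cdots U_j$ be the unknown string over an alphabet $\Gamma$. Let $\ell$ bound $j$ and the lengths of the examples. Let $A$ be a string listing the letters of $\Gamma$, and let $\#,\%,@,0,1$ be new letters. From an example $v$, form the string
$$v\ \#\,1\,\%\ A^{\ell}\ \#\,0\,\%\ @ .$$
Before its $i$th letter, for each $i$, insert a tag that encodes $(v,i)$ using two further new letters. Call the result $x$. Consider the gap program
$$g_1U_1\cdots g_jU_j\ g_{j+1}\#\ g_{j+2}\%\ g_{j+3}@\ \Rightarrow\ g_{j+2}\% .$$

If $U$ is a subsequence of $v$, the search for its letters ends within $v$, and $g_{j+2}$ matches the letter $1$ with its two adjacent tags. Otherwise the search ends within $A^\ell$, and $g_{j+2}$ matches the letter $0$ with its adjacent tags. The output can thus be computed from $v$ and its label, and the label can be read from the output.

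The one copied gap is separated, since its substitutes do not contain $\%$. Every substitute ends with a complete tag, which determines the whole input and the current place in it. Each substitute therefore determines the next, so they form a Markov chain. Applying the supposed algorithm to the transformed examples, and guessing when its program declines, predicts the labels with error at most $\varepsilon$. □

## 8. CONCLUSION

The main contribution of this paper is a polynomial bound on the time and data needed for editing by example when the gaps are filled independently. For patterns, the bound needs no further condition. For whole programs, which may delete, reorder, and duplicate any number of gaps, it holds whenever the slack is bounded, and in particular whenever every copied gap is varied or separated.

The method owes much to Nix's definition of a gap. Because a gap ends at the first occurrence of a constant, a boundary can be recognized from the text before it. Independence then supplies a test that every true boundary passes, and that prevents two passing boundaries from crossing.

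The results have three limitations. The polynomials have high degree, so they do not explain why two or three examples often suffice in practice, and the procedure has not been implemented. The synthesized program is a collection of cuts and rules, which is harder to read than a gap program. Finally, we have not removed the exponential dependence on the slack. The case left open is a long stretch of output made from many different optional or periodic pieces with nothing to separate them. We know neither a polynomial-time algorithm for this case nor any evidence that it is hard when the pieces are independent.
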